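\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\El}{\mathcal{E}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Model and Memory Complexity of\\ Convex Optimization over Block-Cyclic Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study federated convex optimization in $\R^d$ when $M$ data distributions, called blocks, recur in a fixed order for $C$ cycles. A single model learns slowly from such data, and the usual remedy keeps one predictor per block. We ask how many models, and how many bits of memory, are needed to come within $\varepsilon$ of the best global model. For $L$-smooth losses on a ball of radius $B$, we give a parallel method that uses $k$ models and has error $O(LB^2/(kC^2))$ plus the optimal statistical term. We give a second method that, in one cycle and for arbitrary Lipschitz convex losses, uses only $\tilde O(d)$ models and $\tilde O(d^2)$ bits, with polylogarithmic dependence on $M$ and $1/\varepsilon$. We then prove a lower bound for all randomized algorithms, with unlimited data and computation inside each block and any encoding of the predictors. For one or polylogarithmically many cycles, the memory complexity is $\tilde\Theta(d\min\{M,d,LB^2/\varepsilon\})$. For any number of cycles in high dimension, it is $\tilde\Theta(d\min\{M,\lceil LB^2/(\varepsilon C^2)\rceil\})$. The one-cycle case settles, up to logarithms, the memory complexity of continual convex optimization with task labels.
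\end{abstract}

\section{Introduction}

In federated learning (FL), a server trains a model from data that stay on the clients \citep{mcmahan17}. The available clients change with the hour of the day, and old data are often deleted. The training data are therefore \emph{block-cyclic}: the server meets $M$ different distributions one after another, and the sequence repeats for a small number $C$ of cycles.

Two ways of learning from such data have been analyzed. One trains a single model. For gradient-based methods its error has a floor that depends on $C$, however many samples each block supplies \citep{eichner19}. The other trains a predictor for each block. \citet{eichner19} showed that this recovers the guarantee of SGD on i.i.d.\ data, and \citet{ding20} extended the result to $N$ non-i.i.d.\ clients working in parallel. The price is that $M$ models must be stored and deployed. That is cheap for two blocks, day and night, and prohibitive when the distribution changes many times per cycle.

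It has remained unknown how much of this price is necessary. The same question is central to continual learning, where the blocks are tasks and usually $C=1$. There, replay buffers, curvature estimates and task-specific parameters all spend memory to prevent forgetting. \citet{chen22} constructed a hypothesis class for which memory must grow linearly with the number of tasks. Their construction does not address convex objectives.

We answer the question with two algorithms and one lower bound. \textbf{Grouped Accelerated Parallel SGD} (GA-PSGD) lets $k$ predictors share the momentum sequence of one accelerated method. \textbf{Hindsight Phased Weights} (HPW) cuts the stream into phases and chooses the model of a phase after the phase has ended. The lower bound hides a common minimizer among decoys, in such a way that a cycle can uncover only one layer of it.

The contributions are the following. (1) With $k$ models and $T$ stochastic gradients of variance $\sigma^2$ per client, GA-PSGD has error at most $8LB^2/(kC^2)+2\sigma B/\sqrt{NT}$. (2) HPW reaches error $\varepsilon$ in a single cycle with $\tilde O(d)$ models and $\tilde O(d^2)$ bits. The blocks need not be related or share a minimizer. (3) If $M\ge4k$ and $d\ge\tilde\Omega(kC^3)$, every algorithm with $kd$ bits of memory has error $\Omega(LB^2/(kC^2))$. So does every algorithm with polynomial memory that outputs $k$ models. Thus no compression scheme improves on storing $k$ plain models by more than logarithmic factors. The results also exhibit a threshold: in one cycle the optimal error falls like $1/k$ until $k$ is about $d$, and then drops below any inverse polynomial.

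\section{Preliminaries}

We use the notation of \citet{ding20}. In block $m$, client $i$ has the objective $F_m^i:\R^d\to\R$, and
\[
F_m=\frac1N\sum_{i=1}^NF_m^i,\qquad F=\frac1M\sum_{m=1}^MF_m .
\]
Each of the $C$ cycles presents blocks $1,\dots,M$ in order. Let $\X=\{x:\|x\|\le B\}$, and let $x^*$ minimize $F$ over $\X$. An algorithm returns predictors $\hat x_1,\dots,\hat x_M\in\R^d$, and its error is
\[
\Err=\frac1M\sum_{m=1}^MF_m(\hat x_m)-F(x^*).
\]
Each result states which of the following assumptions it uses.

\begin{assumption}[Convexity]\label{as:cvx}
Every $F_m$ is $\mu$-strongly convex, where $\mu=0$ unless stated otherwise.
\end{assumption}

\begin{assumption}[Smoothness]\label{as:smooth}
Every $\nabla F_m$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}[Bounded Variance]\label{as:var}
In each visit to block $m$, client $i$ can draw $K$ independent unbiased stochastic gradients of $F_m^i$, each of variance at most $\sigma^2$. We write $T=CMK$.
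\end{assumption}

\begin{assumption}[Bounded Gradient Norm]\label{as:lip}
At every point of $\X$, every $F_m$ has a subgradient of norm at most $G$.
\end{assumption}

We next define the two resources.

\begin{definition}[Memory and Models]\label{def:alg}
An algorithm with \emph{memory $S$} has a state in $\{0,1\}^S$ and a free random string independent of the data. On each visit to a block, the new state is an arbitrary measurable function of the old state, the cycle and block indices, the random string, and a complete description of that block's data. At the end, $\hat x_m$ is an arbitrary measurable function of the final state, $m$ and the random string. The algorithm \emph{uses $k$ models} if $\hat x_1,\dots,\hat x_M$ always take at most $k$ distinct values.
\end{definition}

Everything carried from one block to the next counts toward $S$, whether the server or a client keeps it. Nothing inside a block is charged. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of the logarithms of $d$, $M$, $C$, $LB^2/\varepsilon$, $GB/\varepsilon$ and $\sigma B/\varepsilon$.

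Earlier work treats the cases $k=M$ and $k=1$. The guarantees of \citet{eichner19} and \citet{ding20} have $k=M$. Analyses of FL under periodic participation \citep{cho23,crawshaw24} and of forgetting under cyclic tasks \citep{evron22} have $k=1$. For $k=1$, the $1/C^2$ barrier is familiar from \citet{arjevani15}, whose multi-round bound assumes that iterates lie in a prescribed span. \citet{dagan19} proved that one-pass linear regression needs $\Omega(d^2)$ bits. Memory--query trade-offs \citep{marsden22,menart26} concern one function accessed through a first-order oracle. All these lower bounds require a single output. They do not apply once each block may have its own predictor, because every block can then be solved exactly while it is visible.

Online learning with few switches is also related. There, $k$ switches leave average regret $\Omega(1/k)$ even in constant dimension \citep{sherman21}. HPW escapes this bound because it assigns models in hindsight.

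\section{Algorithm Design}

GA-PSGD is the better algorithm when $k$ is below the dimension, and HPW is the better one above it.

\subsection{Grouped Accelerated Parallel SGD}

We split the blocks into $k\le M$ consecutive groups of size $\lfloor M/k\rfloor$ or $\lceil M/k\rceil$. Group $j$ has a predictor $x_j$, and all groups share one auxiliary point $z$. Given weights $\alpha_c>0$, put $A_c=\alpha_1+\dots+\alpha_c$ and $A_0=0$. In each cycle, Algorithm~\ref{alg:ga} takes one accelerated step per group.

The step itself is standard \citep{lan12}. Sharing one sequence among several averages follows \citet{eichner19}. Here each average also determines where the next gradient of its group is taken.

\begin{algorithm}[t]
\caption{Grouped Accelerated Parallel SGD (GA-PSGD)}\label{alg:ga}
\begin{algorithmic}[1]
\STATE \textbf{Input:} number of models $k$; weights $\alpha_1,\dots,\alpha_C$; modulus $\mu\ge0$.
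\STATE $z,x_1,\dots,x_k\gets0$; \ $\beta\gets1$.
\FOR{$c=1,\dots,C$ and, within cycle $c$, $j=1,\dots,k$}
\STATE Broadcast $y\gets(A_{c-1}x_j+\alpha_cz)/A_c$; \ $g\gets0$.
\FOR{each block $m$ of group $j$}
\STATE Each client $i$ uploads the mean $g_m^i$ of $K$ stochastic gradients at $y$.
\STATE $g\gets g+\frac{k}{MN}\sum_ig_m^i$.
\ENDFOR
\STATE $z\gets\arg\min_{v\in\X}\{\alpha_c\ip gv+\frac{\alpha_c\mu}{4}\|v-y\|^2+\frac\beta2\|v-z\|^2\}$.
\STATE $x_j\gets(A_{c-1}x_j+\alpha_cz)/A_c$; \ $\beta\gets\beta+\alpha_c\mu/2$.
\ENDFOR
\STATE \textbf{return} $\hat x_m=x_j$ for each block $m$ of group $j$.
\end{algorithmic}
\end{algorithm}

\subsection{Hindsight Phased Weights}\label{sec:hpw}

If the blocks share a minimizer, a cutting-plane method changes its model only $\tilde O(d)$ times, and its rounded cuts fit in $\tilde O(d^2)$ bits \citep{woodworth19}. Without a common minimizer, no single block certifies a cut. HPW replaces cuts by continuous exponential weights \citep{hazan07}. Its main feature is that every phase \emph{gains} on the exponential weights benchmark, and these gains pay for the usual regret term. HPW uses the exact objective of the current block, as Definition~\ref{def:alg} allows, and we make no claim about its running time.

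\textbf{Parameters and rounding.} For $0<\varepsilon\le GB$, set
\[
\theta=10^6,\qquad \rho=\frac{\varepsilon}{4GB},\qquad n_0=\lceil24\,\theta d\ln(1/\rho)\rceil,\qquad \tau=\frac{\varepsilon}{2n_0+4}.
\]
Let $\Gamma$ be the set of points of $\frac{\tau}{B\sqrt d}\mathbb Z^d$ of norm at most $2G$. HPW works with
\[
f_m(x)=\max_{w\in\Gamma}\Big\{\ip wx+\min_{y\in\X}\big(F_m(y)-\ip wy\big)\Big\}.
\]
Every vector of norm at most $G$ is within $\tau/(2B)$ of $\Gamma$. Hence $F_m-\tau\le f_m\le F_m$ on $\X$. Subgradients of $f_m$ are always chosen in $\Gamma$.

\textbf{Geometry of a phase.} The algorithm holds a convex function $\Psi$ and a threshold $t$. Let $\pi$ be the density on $\X$ proportional to $\exp(-\Psi/(\theta t))$, with mean $\bar x$ and covariance $\Sigma$. Define
\[
\El=\{\bar x+\Sigma^{1/2}v:\|v\|\le\tfrac1{10}\},\qquad
|w|=\max_{y\in\El}\ip w{y-\bar x},\qquad
h_w(y)=\Big(\frac{\ip w{y-\bar x}}{|w|}-1\Big)_+ .
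\]
Thus $|w|=\frac1{10}\sqrt{w^\top\Sigma w}$. Appendix~\ref{app:hpw} verifies that $\El\subseteq\X$.

\textbf{Summary of a block.} Let $\osc_m=\max_\El f_m-\min_\El f_m$. Block $m$ is summarized by a triple $(g_m,b_m,w_m)$. A number $o_m$ is defined for the analysis only.
\begin{itemize}
\item The block is \emph{light} if $\osc_m<2t$. Let $o_m=f_m(\bar x)$, $g_m\in\partial f_m(\bar x)$ and $D_m(y)=f_m(y)-o_m-\ip{g_m}{y-\bar x}$. Let $y_m$ maximize $D_m$ on $\El$. Let $b_m$ be $D_m(y_m)$ rounded down to a multiple of $\tau$, and let $w_m\in\partial f_m(y_m)-g_m$.
\item Otherwise the block is \emph{heavy}. Let $o_m=\min_\X f_m$, $g_m=0$ and $b_m=t$. Let $y_m$ maximize $f_m$ on $\El$, and let $w_m\in\partial f_m(y_m)$.
\end{itemize}

Algorithm~\ref{alg:hpw} adds up the linear terms of a phase, but keeps only one randomly chosen hinge $h_w$. A hinge with coefficient zero is omitted. If the linear terms dominate, moving the model against them lowers the loss of the phase. If the hinges dominate, they raise the loss of the benchmark.

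\begin{algorithm}[t]
\caption{Hindsight Phased Weights (HPW)}\label{alg:hpw}
\begin{algorithmic}[1]
\STATE \textbf{Input:} accuracy $\varepsilon$. Set $\Psi\gets0$ and $t\gets\tau$.
\WHILE{blocks remain}
\STATE Start a phase: compute $\bar x$ and $\Sigma$; \ $g\gets0$; \ $b\gets0$.
\WHILE{blocks remain and $|g|+b<t$}
\STATE Read the next block $m$; \ $g\gets g+g_m$; \ $b\gets b+b_m$.
\STATE If $b_m>0$, set $w\gets w_m$ with probability $b_m/b$.
\STATE If $m$ is heavy, choose $\hat x_m$ with $f_m(\hat x_m)\le o_m+\tau$ from a fixed minimal $\frac{\tau}{2G}$-net of $\X$.
\ENDWHILE
\STATE Give the phase's light blocks the model $\bar x$ if $|g|\le b$, and $\arg\min_{y\in\El}\ip gy$ otherwise.
\STATE $\Psi\gets\Psi+\psi$, where $\psi(y)=\ip g{y-\bar x}+b\,h_w(y)$.
\STATE After every $n_0$ phases, double $t$.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}

\subsection{Convergence of Grouped Accelerated Parallel SGD}

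The $k$ accelerated runs share one distance term $\|z-x^*\|^2$. Its initial value is therefore paid once in total, which gives the factor $1/k$.

\begin{theorem}\label{th:ga}
Let $1\le k\le M$, and let Assumption~\ref{as:cvx} hold. With suitable weights, GA-PSGD uses $k$ models and has the following guarantees.
\begin{enumerate}
\item[(a)] Under Assumptions~\ref{as:smooth} and~\ref{as:var}, $\displaystyle\Ex\,\Err\le\frac{8LB^2}{kC^2}+\frac{2\sigma B}{\sqrt{NT}}$.
\item[(b)] Under Assumption~\ref{as:smooth}, with $\mu>0$ and exact gradients, $\Err\le\frac{2LB^2}{k}\big(1+\sqrt{k\mu/(8L)}\big)^{1-C}$.
\item[(c)] Under Assumption~\ref{as:lip}, with exact gradients of Moreau envelopes of the $F_m$, $\Err\le4GB/(C\sqrt k)$.
\end{enumerate}
Under Assumption~\ref{as:lip}, each bound is attained up to an additive $\varepsilon$ with memory $\tilde O(kd)$.
\end{theorem}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:ga}}]
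Let $\Phi_j=\frac kM\sum_{m\in\text{group }j}F_m$. This function is $2L$-smooth and $\mu/2$-strongly convex, and $\Err=\frac1k\sum_j(\Phi_j(x_j)-\Phi_j(x^*))$. Appendix~\ref{app:ga} proves the next lemma and the memory claim.

\begin{lemma}[Progress of one step]\label{lem:step}
Consider step $(c,j)$. Mark updated values by $+$, and put $\zeta=g-\nabla\Phi_j(y)$. If $4L\alpha_c^2\le\beta A_c$, then
\begin{multline*}
A_c\big(\Phi_j(x_j^+)-\Phi_j(x^*)\big)+\tfrac{\beta^+}2\|z^+-x^*\|^2\\
\le A_{c-1}\big(\Phi_j(x_j)-\Phi_j(x^*)\big)+\tfrac\beta2\|z-x^*\|^2+\alpha_c^2\|\zeta\|^2-\alpha_c\ip\zeta{z-x^*}.
\end{multline*}
\end{lemma}

The last term has mean zero. The variances of $\zeta$ over one cycle sum to at most $k^2\sigma^2/(MNK)$. Summing over all steps gives
\begin{equation}\label{eq:sum}
kA_C\,\Ex\,\Err\le\frac{B^2}2+\frac{k^2\sigma^2}{MNK}\sum_{c=1}^C\alpha_c^2 .
\end{equation}

For (a), run with $\mu=0$ and $\alpha_c=\gamma c$. The condition of Lemma~\ref{lem:step} holds if $\gamma\le1/(8L)$. Since $A_C\ge\gamma C^2/2$ and $\sum_c\alpha_c^2\le\gamma CA_C$,
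\[
\Ex\,\Err\le\frac{B^2}{\gamma kC^2}+\frac{\gamma kC^2\sigma^2}{NT}.
\]
Take $\gamma=\min\{1/(8L),\,B\sqrt{NT}/(\sigma kC^2)\}$.

For (b), take $\alpha_1=1/(4L)$ and $\alpha_c=A_{c-1}\sqrt{k\mu/(8L)}$ for $c\ge2$. The condition holds because $\beta\ge1+k\mu A_{c-1}/2$ throughout cycle $c$. Now apply \eqref{eq:sum}.

For (c), the envelope $\min_{y\in\X}\{F_m(y)+\frac L2\|x-y\|^2\}$ is convex and $L$-smooth. On $\X$ it lies between $F_m-G^2/(2L)$ and $F_m$. Apply (a) with $L=GC\sqrt k/(4B)$.
\end{proof}

When $k=M$ and each visit allows $E$ communication rounds, we may take $E$ steps per visit with $K/E$ gradients each, indexing the weights by each predictor's own step count. The same summation gives (a) with $CE$ in place of $C$. For fixed $L,B,\sigma$, linear speedup thus holds once the total number of rounds $MCE$ is of order $\sqrt M(NT)^{1/4}$. The analysis of \citet{ding20} needs $(NT)^{3/4}$ rounds.

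\subsection{Convergence of Hindsight Phased Weights}

\begin{theorem}\label{th:hpw}
Let Assumptions~\ref{as:cvx} and~\ref{as:lip} hold, let $0<\varepsilon\le GB$, and put $\Lambda=\ln(4MdGB/\varepsilon)$. In one cycle, HPW achieves $\Ex\,\Err\le\varepsilon$ with $O(d\Lambda^2)$ models and memory $O(d^2\Lambda^3)$.
\end{theorem}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:hpw}}]
We use two lemmas, proved in Appendix~\ref{app:hpw}.

\begin{lemma}[Summaries are lower bounds]\label{lem:summary}
Every block satisfies $f_m(y)\ge o_m+\ip{g_m}{y-\bar x}+b_mh_{w_m}(y)$ for all $y\in\X$. Moreover, $|g_m|+b_m\le\min\{6t,\,12GB\}$.
\end{lemma}

\begin{lemma}[Gain of one phase]\label{lem:gain}
Let a phase consist of the blocks in $J$, and put $\lambda=\theta t$. For every outcome of $w$,
\[
\sum_{m\in J}\big(f_m(\hat x_m)-o_m-\tau\big)\le-\lambda\ln\Ex_{y\sim\pi}e^{-\psi(y)/\lambda}-\frac{|g|+b}{24}.
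\]
\end{lemma}

Consider the free energy $\mathcal F=-\lambda\ln\Ex_{y\sim\mathrm{Unif}(\X)}e^{-\Psi(y)/\lambda}$, which starts at zero. Adding $\psi$ to $\Psi$ changes it by the logarithmic term in Lemma~\ref{lem:gain}. Increasing $\lambda$ cannot decrease it, by monotonicity of $L^p$ norms.

Let $t_*$ be the threshold of the last phase. Every other phase ends with $|g|+b\ge t$, and the thresholds of those phases sum to at least $n_0(t_*-\tau)$. With the final $\Psi$ and $\lambda=\theta t_*$, we obtain
\begin{equation}\label{eq:free}
\sum_mf_m(\hat x_m)\le\sum_mo_m+\mathcal F+M\tau-\frac{n_0(t_*-\tau)}{24}.
\end{equation}
Let $\nu$ be uniform on $(1-\rho)x^*+\rho\X$. Restricting the integral in $\mathcal F$ to this ball and applying Jensen's inequality gives
\[
\mathcal F\le\Ex_\nu\Psi+\theta t_*d\ln(1/\rho)\le\Ex_\nu\Psi+\frac{n_0t_*}{24}.
\]
The terms in $t_*$ cancel in \eqref{eq:free}.

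Given the earlier phases, the blocks of the current phase and their summaries are determined. The retained hinge is that of block $m$ with probability $b_m/b$. So $b\,h_w$ has conditional mean $\sum_{m\in J}b_mh_{w_m}$. Since $\nu$ is not random, Lemma~\ref{lem:summary} yields
\[
\Ex\Big[\sum_mo_m+\Ex_\nu\Psi\Big]\le\Ex_\nu\sum_mf_m\le M\big(F(x^*)+2\rho GB\big).
\]
Using $F_m\le f_m+\tau$, we conclude that $\Ex\,\Err\le2\tau+2\rho GB+n_0\tau/24\le\varepsilon$.

By Lemma~\ref{lem:summary}, no phase can reach its threshold once $t>12MGB$. Hence there are $O(n_0\ln(MGB/\tau))=O(d\Lambda^2)$ phases. A heavy block ends its phase, so each phase has at most two models. For each phase we store $g$, $w$, $b$, the last block index, and the heavy block's predictor if there is one. The vectors $g,w$ lie in the lattice and have norm at most $4MG$, and $b\le7t$ is a multiple of $\tau$. Each record therefore takes $O(d\Lambda)$ bits. The records determine $\bar x$, $\Sigma$, $\Psi$ and all predictors recursively.
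\end{proof}

\section{Lower Bound}

\begin{theorem}\label{th:lb}
There are absolute constants $c_0,c_1>0$ such that the following holds. Let $k,C,S\ge1$ be integers, and suppose that
\[
M\ge4k,\qquad d\ge c_0\,kC^3\ln(2kCS).
\]
Take any algorithm with memory $S$ that either satisfies $S\le kd$ or uses $k$ models. Then there are convex $L$-smooth blocks, with gradients of norm at most $2LB$ on $\X$, for which
\[
\Ex\,\Err\ge c_1\frac{LB^2}{kC^2}.
\]
There are also convex $G$-Lipschitz blocks for which $\Ex\,\Err\ge c_1GB/(C\sqrt k)$. In both cases the blocks have a common minimizer in $\X$, the clients within a block are identical, and $\sigma=0$.
\end{theorem}

Since a common minimizer exists, $\tilde O(d)$ bits suffice to \emph{describe} an excellent answer. Counting alone therefore cannot prove the theorem. We show that the common minimizer cannot be found in $C$ cycles, and that every other good answer is expensive to store.

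\subsection{The Hard Instance}

Put $n=4k$ and $P=400C^2n^2S$. A \emph{tree} of depth $0$ is a vector, which is its only leaf. A tree of depth $c$ is a list of $P$ entries $(v,Y)$, where $v\in\R^d$ and $Y$ is a tree of depth $c-1$. Its leaves are the vectors $v+y$, over all entries $(v,Y)$ and all leaves $y$ of $Y$.

We define a joint law $\mathcal H_c$ for a \emph{tag} $u\in\R^d$ and $n$ trees $\Tc_1,\dots,\Tc_n$ of depth $c$. Under $\mathcal H_0$, $u\sim\mathcal N(0,I/d)$ and every tree equals $u$. To sample from $\mathcal H_c$, proceed as follows.
\begin{enumerate}
\item Draw $(u;Y_1,\dots,Y_n)\sim\mathcal H_{c-1}$.
\item Independently, draw a random walk $0=W_0,W_1,\dots,W_{n+1}$ with steps $\mathcal N\big(0,\frac{I}{d(n+1)}\big)$.
\item For each $j$ independently, put the \emph{planted entry} $(W_{n+1},Y_j)$ at a uniform position of $\Tc_j$. Fill the other positions with \emph{decoys} $(W_j+\zeta,Y')$. For each decoy, $\zeta$ and $Y'$ are fresh independent draws from the marginal laws of $W_{n+1}-W_j$ and of $Y_j$.
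\end{enumerate}
Given $W_1,\dots,W_j$, the planted entry of $\Tc_j$ has exactly the law of a decoy. Later steps of the walk would identify it, but they arrive only after $\Tc_j$ has gone.

Draw the instance from $\mathcal H_C$. Every leaf has law $\mathcal N(0,(C+1)I/d)$. Following the planted entries leads to the same \emph{true leaf} $x^\circ$ in all $n$ trees. It is the sum of $u$ and the endpoints of the $C$ planted walks. Let $\Kc_j$ be the convex hull of the leaves of $\Tc_j$. Let $\Kc_j'\subseteq\Kc_j$ consist of the convex combinations that put weight at most $1/2$ on the true leaf.

Split the blocks into $n$ consecutive runs, each of size at least $M/(2n)$. With $a=B/(2\sqrt{C+1})$, every block in run $j$ receives
\begin{equation}\label{eq:hard}
F_m(x)=\tfrac L2\,\dist(x,a\Kc_j)^2\qquad\text{or}\qquad F_m(x)=G\,\dist(x,a\Kc_j),
\end{equation}
in the smooth and Lipschitz cases respectively. Call the instance \emph{valid} if $\|x^\circ\|\le2\sqrt{C+1}$. A valid instance has all the properties in Theorem~\ref{th:lb}, and $F(x^*)=0$. We extend the algorithm's state updates arbitrarily to other instances.

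\subsection{Analysis of the Hard Instance}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:lb}}]
Appendix~\ref{app:lb} proves the next two lemmas. The first is a round elimination argument in the tradition of \citet{miltersen98} and \citet{alon15}. The second combines Gaussian small-ball bounds with Maurey's covering argument \citep{pisier81}.

\begin{lemma}[The tag stays hidden]\label{lem:hide}
Let a randomized procedure with an $S$-bit state make $c$ passes over $\Tc_1,\dots,\Tc_n$, drawn from $\mathcal H_c$. Let its output $\hat o$ be a function of its final state and random string. For every measurable relation $\mathcal R$,
\[
\Pr[(\hat o,u)\in\mathcal R]\le\sup_o\Pr[(o,u)\in\mathcal R]+cn\sqrt{S/P}.
\]
\end{lemma}

Put $r=1/(16\sqrt{8C(n+1)})$. Say that a point is \emph{near} a set if its distance from the set is at most $r$.

\begin{lemma}[Other answers are expensive]\label{lem:geom}
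Fix a family $\mathcal C$ of at most $2^{kd}$ tuples in $(\R^d)^n$. If $c_0$ is large enough, the following all hold with probability at least $0.9$.
\begin{enumerate}
\item[(i)] Every leaf has norm at most $2\sqrt{C+1}$.
\item[(ii)] For every $j$, each $x$ near $\Kc_j$ but not near $\Kc_j'$ satisfies $\ip xu>\|x\|/(24\sqrt{C+1})$.
\item[(iii)] No point is near two of the sets $\Kc_1',\dots,\Kc_n'$.
\item[(iv)] For each $(x_1,\dots,x_n)\in\mathcal C$, fewer than $n/2$ indices $j$ have $x_j$ near $\Kc_j'$.
\end{enumerate}
\end{lemma}

Choose a uniform block $m_j$ from each run $j$, independently of everything else, and put $x_j=\hat x_{m_j}/a$. Condition on these choices and on the algorithm's random string. The tuple $(x_1,\dots,x_n)$ is then a function of the final state. If $S\le kd$, let $\mathcal C$ be its range. Otherwise let $\mathcal C$ be empty.

A fixed vector satisfies the inequality in (ii) with probability at most $e^{-d/(1152(C+1))}$. The effect of a whole run on the state depends only on the incoming state, the cycle and that run's tree. So Lemma~\ref{lem:hide} applies. It shows that some $x_j$ satisfies the inequality with probability at most
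\[
ne^{-d/(1152(C+1))}+\tfrac1{20}\le0.1 .
\]

With probability at least $0.8$, therefore, (i)--(iv) hold and every $x_j$ near $\Kc_j$ is also near $\Kc_j'$. There are fewer than $n/2$ such indices. This follows from (iv) if $S\le kd$, and from (iii) if the algorithm uses $k=n/4$ models. On this event the instance is valid, and $\dist(\hat x_{m_j},a\Kc_j)>ar$ for at least $n/2$ runs.

The losses are nonnegative and each run holds at least a $1/(2n)$ fraction of the blocks. Averaging over the choices of $m_j$ gives
\[
\Ex\big[\Err\cdot\mathbf 1_{\text{valid}}\big]\ge\tfrac15\cdot\tfrac L2(ar)^2
\qquad\text{or}\qquad
\Ex\big[\Err\cdot\mathbf 1_{\text{valid}}\big]\ge\tfrac15\,Gar
\]
for the two losses in \eqref{eq:hard}. Some valid instance attains the same bound in expectation over the algorithm's randomness. Finally, $ar=\Omega(B/(C\sqrt k))$.
\end{proof}

\subsection{Model and Memory Complexity}

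Let $S^*$ be the least memory that guarantees $\Ex\,\Err\le\varepsilon$. Let $k^*$ be the least number of models that does so when memory is bounded by a fixed, sufficiently large polynomial in $d$ and the hidden logarithms. Some bound on memory is necessary in this definition, since otherwise one could store all the objectives.

\begin{corollary}\label{cor:main}
For convex $L$-smooth blocks satisfying Assumption~\ref{as:lip} with $G\ge2LB$, let $\varepsilon\le LB^2/20$ and $Q=LB^2/\varepsilon$. For convex blocks satisfying only Assumption~\ref{as:lip}, let $\varepsilon\le GB/5$ and $Q=(GB/\varepsilon)^2$. Put $k_0=\min\{M,\lceil Q/C^2\rceil\}$. In both cases,
\[
\tilde\Omega\big(\min\{k_0,\,1+d/C^3\}\big)\ \le\ k^*,\ \frac{S^*}{d}\ \le\ \tilde O\big(\min\{k_0,d\}\big).
\]
In particular:
\begin{enumerate}
\item[(a)] If $C$ is polylogarithmic, then $k^*=\tilde\Theta(\min\{M,d,Q\})$ and $S^*=\tilde\Theta(d\min\{M,d,Q\})$.
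\item[(b)] For every $C$, if $d\ge k_0C^3$, then $k^*=\tilde\Theta(k_0)$ and $S^*=\tilde\Theta(dk_0)$.
\end{enumerate}
\end{corollary}

\begin{proof}
For the upper bounds, take the best of Theorem~\ref{th:ga}, Theorem~\ref{th:hpw}, and storing a rounded minimizer of every block.

For the lower bounds, apply Theorem~\ref{th:lb} with $k$ equal to $\min\{M,Q/C^2,d/C^3\}$ divided by a sufficiently large logarithmic factor and rounded down. If this gives $k=0$, it suffices to know that $k^*\ge1$ and $S^*\ge d$. For the latter, let every block be $\frac L2\|x-v\|^2$ or $G\|x-v\|$, with $v$ uniform in $\X$. With at most $d-1$ bits, each predictor is at distance at least $B/2$ from $v$ with probability at least $1/2$. The error then exceeds $\varepsilon$.
\end{proof}

Two consequences concern the setting of \citet{ding20}. First, stochastic gradient methods also face the classical lower bound $\Omega(\sigma B/\sqrt{NT})$, provided this is at most $LB^2$ \citep{nemirovski83}. So in the range of Theorem~\ref{th:lb}, the minimax error with $k$ models and polynomial memory is
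\[
\Theta\Big(\frac{LB^2}{kC^2}+\frac{\sigma B}{\sqrt{NT}}\Big),
\]
with no logarithmic gap. Linear speedup is possible exactly when $kC^2=\Omega(LB\sqrt{NT}/\sigma)$.

Second, let $\mu\le L/2$. Halve $L$ in \eqref{eq:hard} and add $\frac\mu2\|x\|^2$ to every block. This gives $\mu$-strongly convex, $L$-smooth blocks with error at least $c_1LB^2/(2kC^2)-\mu B^2/2$. In the same range, any accuracy $\varepsilon\le\mu B^2$ thus requires $kC^2=\Omega(L/\mu)$. For $k\le L/\mu$, Theorem~\ref{th:ga}(b) matches this up to logarithms.

\section{Conclusion}

We determined, up to logarithms, how many models and bits convex optimization over block-cyclic data requires. For few cycles the answer holds at every dimension, accuracy and number of blocks. For any number of cycles in high dimension, halving the number of cycles multiplies the required memory by four, until each block has its own model.

Three questions remain. Our bounds do not meet when $C$ is large and $d<k_0C^3$. HPW is not known to run in polynomial time. Finally, our lower bound concerns parameter vectors decoded from the stored state, and it does not cover predictors that adapt to a block's data at test time.

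\appendix

\section{Proofs for Theorem~\ref{th:ga}}\label{app:ga}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:step}}]
Write $\Phi=\Phi_j$ and $\alpha=\alpha_c$. We have $x_j^+-y=\alpha(z^+-z)/A_c$. Smoothness, convexity and the condition $4L\alpha^2\le\beta A_c$ give
\[
A_c\Phi(x_j^+)\le A_{c-1}\Phi(x_j)+\alpha\big(\Phi(y)+\ip{\nabla\Phi(y)}{z^+-y}\big)+\tfrac\beta4\|z^+-z\|^2 .
\]
The function minimized by $z^+$ is $\beta^+$-strongly convex, so
\[
\alpha\ip g{z^+-x^*}+\tfrac\beta2\|z^+-z\|^2\le\tfrac{\alpha\mu}4\|x^*-y\|^2+\tfrac\beta2\|z-x^*\|^2-\tfrac{\beta^+}2\|z^+-x^*\|^2 .
\]
Add these inequalities and use $\Phi(y)+\ip{\nabla\Phi(y)}{x^*-y}+\frac\mu4\|x^*-y\|^2\le\Phi(x^*)$. The terms that remain are
\[
-\alpha\ip\zeta{z^+-x^*}-\tfrac\beta4\|z^+-z\|^2\le-\alpha\ip\zeta{z-x^*}+\frac{\alpha^2\|\zeta\|^2}{\beta}.
\]
Since $\beta\ge1$, the lemma follows.
\end{proof}

\begin{proof}[\textbf{Proof of the memory claim}]
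The state consists of $x_1,\dots,x_k,z$ and the accumulator $g$. After each step, round $x_j$ and $z$ to a $\delta B$-net of $\X$. Clip each block's contribution to $g$ at norm $\mathrm{poly}(M/\delta)(G+\sigma)$ and round it to a grid. By the second-moment bound, the resulting error $e$ in $g$ can be made to satisfy $\Ex\|e\|\le\delta(G+\sigma)$. Each vector then takes $O(d\ln(2Md/\delta))$ bits.

In the proof of Lemma~\ref{lem:step}, the error $e$ adds $-\alpha\ip e{z^+-x^*}\le2\alpha B\|e\|$. Together with the rounding of $x_j$ and $z$, the expected addition per step is $O(\delta)(A_C(G+\sigma)B+\beta B^2)$. There are $kC$ steps, and $\beta\le1+k\mu A_C/2$. The final error therefore grows by
\[
O(\delta C)\big((G+\sigma)B+B^2/A_C+k\mu B^2\big).
\]
For our weights, this is at most $\varepsilon$ when $\delta$ is inverse polynomial in the parameters hidden by $\tilde O$. In (c), the envelopes have gradients of norm at most $2G$ on $\X$, so the same argument applies.
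\end{proof}

\section{Proofs for Theorem~\ref{th:hpw}}\label{app:hpw}

The density $\pi$ is log-concave, and so are its linear marginals. A real log-concave variable $\xi$ with mean $0$ and variance $1$ has density at most $1$, satisfies $\Pr[\xi\ge0]\ge1/e$, and satisfies $\Pr[|\xi|>s]\le e^{1-s}$ for $s\ge0$ \citep[Section~5]{lovasz07}. Consequently,
\begin{equation}\label{eq:lc}
\Pr[\xi\ge\tfrac15]\ge\tfrac1e-\tfrac15>\tfrac16,\qquad
\Ex\,\xi^2e^{|\xi|/2}\le e\int_0^\infty\big(2s+\tfrac{s^2}2\big)e^{-s/2}ds<44 .
\end{equation}
The first inequality gives $\max_{y\in\X}\ip w{y-\bar x}\ge2|w|$ for every $w$. Hence $\El\subseteq\X$.

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:summary}}]
Let block $m$ be light. Then $D_m\ge0$, and
\[
D_m(y)\ge D_m(y_m)+\ip{w_m}{y-y_m}\ge\ip{w_m}{y-\bar x}-|w_m| .
\]
The first inequality at $y=\bar x$ gives $|w_m|\ge D_m(y_m)\ge b_m$. If $b_m>0$, it follows that $D_m\ge|w_m|h_{w_m}\ge b_mh_{w_m}$. If $b_m=0$, the claim is $D_m\ge0$. Also $|g_m|\le\max_\El f_m-f_m(\bar x)\le\osc_m$ and $b_m\le\osc_m+|g_m|$. So $|g_m|+b_m\le3\osc_m<6t$.

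Let block $m$ be heavy. On $\X$, the function $f_m-o_m$ is nonnegative and at least $\ip{w_m}{y-y_m}\ge\ip{w_m}{y-\bar x}-|w_m|$. The subgradient inequality at a minimizer of $f_m$ over $\El$ gives $2t\le\osc_m\le2|w_m|$. So $f_m-o_m\ge|w_m|h_{w_m}\ge t\,h_{w_m}$, and $|g_m|+b_m=t\le\osc_m$.

In both cases $\osc_m\le4GB$, because $f_m$ is $2G$-Lipschitz.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:gain}}]
A light block has loss $o_m$ at $\bar x$, and loss at most $o_m+\ip{g_m}{y-\bar x}+b_m+\tau$ at any $y\in\El$. A heavy block has loss at most $o_m+\tau$. The choice of model therefore gives
\begin{equation}\label{eq:loss}
\sum_{m\in J}\big(f_m(\hat x_m)-o_m-\tau\big)\le-(|g|-b)_+ .
\end{equation}

Put $s=|g|+b$. Lemma~\ref{lem:summary} and the stopping rule give $s\le7t$. If $s=0$, then $\psi=0$ and we are done. Otherwise, under $\pi$ we can write
\[
\psi=10|g|\,\xi_1+b\,(10\xi_2-1)_+,
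\]
where $\xi_1,\xi_2$ are log-concave with mean $0$ and variance $1$. By \eqref{eq:lc}, $\Ex_\pi\psi\ge b/6$.

Moreover, $|\psi|\le10s\,\bar\xi$, where $\bar\xi$ is a convex combination of $|\xi_1|$ and $|\xi_2|$. We have $10s/\lambda\le70/\theta\le1/2$. Use $e^{-v}\le1-v+v^2e^{|v|}$, the convexity of $v^2e^{v/2}$ on $v\ge0$, and \eqref{eq:lc}:
\[
\Ex_\pi e^{-\psi/\lambda}\le1-\frac b{6\lambda}+\frac{4400s^2}{\lambda^2}.
\]
Since $4400s/\lambda\le30800/\theta<1/24$, this gives
\[
-\lambda\ln\Ex_\pi e^{-\psi/\lambda}\ge\frac b6-\frac s{24}.
\]
Finally, $(|g|-b)_++b/6\ge\max\{|g|,b\}/6\ge s/12$. Combining this with \eqref{eq:loss} proves the lemma.
\end{proof}

\section{Proofs for Theorem~\ref{th:lb}}\label{app:lb}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:hide}}]
We use induction on $c$, allowing the initial state to depend on the random string. For $c=0$ the output is independent of $u$. Let $c\ge1$ and fix the random string. Write $Z=(W,u,Y_1,\dots,Y_n)$ for the variables drawn in steps 1 and 2 of the construction. Let $s_0,s_1,\dots,s_n$ be the states during the first pass.

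\emph{The first pass nearly ignores the planted entries.} Given $Z$, the trees are independent. The law of $\Tc_j$ depends only on $W_j$ and the planted entry $e_j=(W_{n+1},Y_j)$. So $s_j$ is drawn from a kernel $Q_j(\cdot\mid s_{j-1},W_j,e_j)$. Let $\bar Q_j(\cdot\mid s_{j-1},W_j)$ be its average when $e_j$ has the decoy law given $W_j$.

Fix $s_{j-1}$ and $W_j$, and let $e_j$ have the decoy law. The $P$ entries are then i.i.d.\ and independent of the planted position. Their mutual informations with $s_j$ sum to at most $S$ bits. Since the position is uniform, $I(s_j;e_j)\le S/P$. By Pinsker's inequality, the expected total variation distance between $Q_j$ and $\bar Q_j$ is at most $\sqrt{S/P}$.

Now replace $Q_1,\dots,Q_n$ by $\bar Q_1,\dots,\bar Q_n$, one at a time and in this order. When $Q_j$ is replaced, the states $s_1,\dots,s_{j-1}$ are already generated from $W_1,\dots,W_{j-1}$ and independent noise. Given those states and $W_1,\dots,W_j$, the entry $e_j$ thus has exactly the decoy law. Each replacement therefore changes the law of $(Z,s_1,\dots,s_n)$ by at most $\sqrt{S/P}$. Under the final, modified law, $(W,s_1,\dots,s_n)$ is independent of $(u,Y_1,\dots,Y_n)$.

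\emph{Eliminating the pass.} Under the original law, given $Z$ and all first-pass states, the trees remain independent. Indeed, the conditioning imposes on each $\Tc_j$ only that it move the state from $s_{j-1}$ to $s_j$. The conditional law of $\Tc_j$ depends only on $(W,Y_j,s_{j-1},s_j)$. Define it arbitrarily where this transition has probability zero.

We build a procedure with $c-1$ passes over $Y_1,\dots,Y_n$. It draws $(W,s_1,\dots,s_n)$ from the modified law using its random string, and starts in state $s_n$. On reading $Y_j$, it generates $\Tc_j$ from the conditional law above. It uses a part of the random string reserved for $j$, so the same tree appears in every pass. It then simulates passes $2,\dots,c$ of the original procedure and returns the same output.

The new procedure has an $S$-bit state. Its joint law of $(\hat o,u)$ is within $n\sqrt{S/P}$ of the original one, because both arise by applying the same kernel to $(Z,s_1,\dots,s_n)$. The induction hypothesis completes the proof.
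\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:geom}}]
Condition on the planted positions along the true branches. There are $nP^C$ leaves, and $\ln P=O(\ln(2kCS))$. Each failure probability below is as small as we wish when $c_0$ is large.

\emph{Part (i).} By Gaussian concentration, a leaf has norm above $2\sqrt{C+1}$ with probability at most $e^{-d/2}$. Take a union bound.

\emph{Part (ii).} We have $3/4\le\|u\|^2\le4$ except with probability $e^{-\Omega(d)}$. The vector $x^\circ-u$ and all leaves other than the true leaf are centered Gaussians independent of $u$. Given such a $u$, each has inner product with $u$ below $-1/8$ with probability at most $e^{-d/(512(C+1))}$. By a union bound, we may assume that none does, and that (i) holds.

If $x$ is near $\Kc_j$ but not near $\Kc_j'$, it is within $r$ of a convex combination $y$ with weight above $1/2$ on the true leaf. Then $\ip yu>\frac38-\frac18$, so $\ip xu>\frac14-2r>\frac18$. Since $\|x\|\le3\sqrt{C+1}$, (ii) follows.

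\emph{A net for $\Kc_j'$.} The set $\Kc_j'$ is the convex hull of the vectors $y$ and $(y+x^\circ)/2$, where $y$ ranges over the leaves of $\Tc_j$ other than the true leaf. There are at most $2P^C$ such generators. Put $q=\lceil4(C+1)/r^2\rceil=O(kC^2)$, and call an average of $q$ generators a \emph{net point}. The net points are indexed by a nonrandom set of size at most
\[
(2P^C)^q\le2^{d/4},
\]
by the assumption on $d$.

Under (i), every point of $\Kc_j'$ is within $r$ of a net point. To see this, sample $q$ generators independently according to the weights of the point. Their average has mean squared distance at most $4(C+1)/q\le r^2$ from it.

\emph{A small-ball bound.} Let $W^{(1)},\dots,W^{(C)}$ be the planted walks, listed from the root. Let $\mathcal G_j$ be the $\sigma$-field generated by $u$, the endpoints of these walks, their values before time $j$, and $\Tc_1,\dots,\Tc_{j-1}$. Given $\mathcal G_j$, the vectors $W^{(i)}_j$ are independent Gaussians with covariance
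\[
\frac{n+1-j}{n+2-j}\cdot\frac{I}{d(n+1)}\succeq\frac{I}{2d(n+1)} .
\]

A leaf of $\Tc_j$ that leaves the true branch at level $i$ equals $\sum_{i'<i}W^{(i')}_{n+1}+W^{(i)}_j$ plus fresh decoy terms. The decoy terms of $\Tc_j$ are jointly independent of $\mathcal G_j$ and the planted walks. Fix the index of a net point $X$ of $\Kc_j'$. Let $\omega_i$ be its total weight on leaves that leave the true branch at level $i$. Then $\sum_i\omega_i\ge1/2$, so
\[
\sum_{i=1}^C\omega_i^2\ge\frac1{4C}.
\]
Given $\mathcal G_j$ and the decoy terms, $X$ is therefore an isotropic Gaussian with variance at least $1/(8Cd(n+1))=(16r)^2/d$ per coordinate. A ball of radius $4r$ has volume at most $(2\pi e/d)^{d/2}(4r)^d$. Multiplying by the maximal density gives, for every $\mathcal G_j$-measurable $x$,
\begin{equation}\label{eq:small}
\Pr\big[\|X-x\|\le4r\bigm|\mathcal G_j\big]\le(e/16)^{d/2}\le2^{-d}.
\end{equation}

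\emph{Part (iii).} Suppose (i) holds and a point is near both $\Kc_i'$ and $\Kc_j'$, where $i<j$. Then a net point of $\Kc_j'$ is within $4r$ of a net point of $\Kc_i'$. The latter is $\mathcal G_j$-measurable. By \eqref{eq:small}, such a pair exists with probability at most $n^2\,2^{d/2}\,2^{-d}$.

\emph{Part (iv).} Fix a tuple in $\mathcal C$, a set $J$ of $n/2$ indices, and the index of a net point $X_j$ for each $j\in J$. Apply \eqref{eq:small} in increasing order of $j$. The probability that $\|X_j-x_j\|\le2r$ for all $j\in J$ is at most $2^{-dn/2}$. A union bound shows that (i) holds and (iv) fails with probability at most
\[
2^{kd}\cdot2^n\cdot2^{dn/8}\cdot2^{-dn/2}=2^{n(1-d/8)},
\]
where we used $n=4k$. The failure probabilities sum to at most $0.1$ when $c_0$ is large enough.
\end{proof}

\end{document}
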